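# A short convergence proof for the bundle-filter method

Claude

*Autonomous unpublished manuscript*

**Abstract** The bundle-filter method of Karas, Ribeiro, Sagastizábal and Solodov minimizes a finite convex function subject to a finite convex constraint. Their main theorem states that, under the Slater condition and with proximal parameters bounded above, an infinite bounded sequence of serious iterates has an optimal accumulation point. We give a short, self-contained proof under the same assumptions. The proof selects the point in advance: among the accumulation points of least objective value, take one of least infeasibility. This choice removes the case analysis on the number of filter updates. It also shows that the lower limit of the objective values is the optimal value.

**Keywords** Nonsmooth convex optimization · Bundle methods · Filter methods · Global convergence

**Mathematics Subject Classification** 90C25 · 90C30 · 65K05

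## 1 Introduction

Let $f,c:\mathbb R^n\to\mathbb R$ be convex, possibly nonsmooth. This note concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le 0. \tag{1}$$

We assume the Slater condition throughout: $c(s)<0$ for some $s\in\mathbb R^n$. Infeasibility is measured by $c^+(x)=\max\{c(x),0\}$, and progress from a point $x$ by the *improvement function*

$$h_x(y)=\max\{f(y)-f(x),\,c(y)\}.$$

Algorithms built on $h_x$ were given by Auslender [1] and by Sagastizábal and Solodov [12]. Filters are due to Fletcher and Leyffer [6], who also applied them to nonsmooth problems [5]. Karas, Ribeiro, Sagastizábal and Solodov [9] joined the two ideas: proximal bundle steps on $h_x$ propose points, and a filter decides which become serious iterates. When the proximal parameters are bounded above, an infinite bounded sequence of serious iterates accumulates at a solution [9, Theorem 3].

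The proof in [9] treats feasible and infeasible accumulation points in separate propositions. It then distinguishes infinitely many filter updates from finitely many, and splits the second case again according to which filter inequality recurs. The first distinction is also used for smooth problems [4,7,11]. Conclusions about all accumulation points are available for larger filters [7,8], but those filters change the algorithm.

We instead minimize $(f,c^+)$ lexicographically over the accumulation points and show that the minimizer solves (1). If it were infeasible, the filter would force the successors of nearby iterates to accumulate at a lexicographically smaller point. Once it is known to be feasible, optimality follows by passing to the limit in one inequality, which holds at every serious step, restoration included. We therefore need not count filter updates, prove that restoration stops near nonoptimal feasible points, or use $\varepsilon$-subdifferentials.

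We know of no earlier use of this selection in the analysis of filters. The other ingredients have precedents. That the objective must eventually decrease near an infeasible accumulation point is [9, Proposition 5], and we repeat its short argument. Our inequality (11) is a global substitute for [9, Proposition 4], and plays the role of the step efficiency conditions of [7,11]. Comparing the model with the exact proximal problem, as in (6), is standard for bundle methods; see, e.g., [3]. Taking limits of iterates together with their successors goes back at least to Zangwill [13].

Section 2 recalls the method and Sect. 3 analyzes it. The main result is Theorem 2, whose proof uses only Lemma 1, inequality (6) and Proposition 1. No result of [9] or [12] is assumed.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $t^+=\max\{t,0\}$. The function $h_x$ is convex, and $h_x(x)=c^+(x)$. We need the following form of a classical optimality test (cf. [10, Lemma 2.16]).

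**Lemma 1** *Let $x\in\mathbb R^n$ and $M\ge0$. If*

$$h_x(y)+\tfrac M2\|y-x\|^2\ge c^+(x)\quad\text{for all } y\in\mathbb R^n, \tag{2}$$

*then $x$ solves* (1).

*Proof* Apply (2) at $x+t(y-x)$, use convexity, divide by $t$ and let $t\downarrow0$. This gives $h_x(y)\ge c^+(x)$ for all $y$.

Let $u$ satisfy $c(u)\le c^+(x)$. For $t\in(0,1]$, the point $y=u+t(s-u)$ has $c(y)<c^+(x)$, so $f(y)-f(x)\ge c^+(x)$. Letting $t\downarrow0$ gives $f(u)\ge f(x)+c^+(x)$. The choice $u=x$ shows that $x$ is feasible. Letting $u$ range over the feasible set shows that $x$ is optimal. □

## 2 Description of the algorithm

We restate Algorithm 1 of [9] with zero stopping tolerance, using affine functions and forbidden sets in place of the data that encode them. The index $\ell$ counts candidate points $y^\ell$, the index $k$ counts serious iterates $x^k$, and $h_k=h_{x^k}$.

### 2.1 The bundle technique

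The model $\psi_\ell$ is the maximum of finitely many affine functions, called cuts. Given the current serious iterate $x^k$ and a parameter $\mu_\ell>0$, the candidate and its predicted decrease are

$$y^\ell=\operatorname*{argmin}_y\Big\{\psi_\ell(y)+\tfrac{\mu_\ell}2\|y-x^k\|^2\Big\},\qquad
\delta_\ell=c^+(x^k)-\psi_\ell(y^\ell)-\tfrac{\mu_\ell}2\|y^\ell-x^k\|^2. \tag{3}$$

There are two kinds of cuts. A point $z$ with subgradients $g_f\in\partial f(z)$ and $g_c\in\partial c(z)$ supplies the *oracle cut*

$$y\mapsto\begin{cases}f(z)-f(x^k)+\langle g_f,y-z\rangle&\text{if } f(z)-f(x^k)\ge c(z),\\ c(z)+\langle g_c,y-z\rangle&\text{otherwise.}\end{cases} \tag{4}$$

It lies below $h_k$ and agrees with $h_k$ at $z$. Iteration $\ell$ also supplies the *aggregate cut*

$$a_\ell(y)=\psi_\ell(y^\ell)+\mu_\ell\langle x^k-y^\ell,\,y-y^\ell\rangle, \tag{5}$$

which lies below $\psi_\ell$ because $\mu_\ell(x^k-y^\ell)\in\partial\psi_\ell(y^\ell)$.

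When $x^{k+1}$ replaces $x^k$, oracle cuts are recomputed by (4), and aggregate cuts are lowered by $(f(x^{k+1})-f(x^k))^+$. This is the effect of formulas (8) and (10)–(12) of [9]. Since $h_{k+1}\ge h_k-(f(x^{k+1})-f(x^k))^+$, induction shows that $\psi_\ell\le h_k$ at every iteration. Hence, by (3),

$$h_k(y)+\tfrac{\mu_\ell}2\|y-x^k\|^2\ \ge\ c^+(x^k)-\delta_\ell\quad\text{for all } y\in\mathbb R^n. \tag{6}$$

Taking $y=x^k$ shows that $\delta_\ell\ge0$.

### 2.2 Filter strategy

Fix $\alpha_f,\alpha_c\in(0,1)$. Each point $x$ determines the region

$$R(x)=\{y\in\mathbb R^n \mid f(y)\ge f(x)-\alpha_fc^+(x),\ \ c^+(y)\ge\alpha_cc^+(x)\}.$$

The region $R(x^j)$ is forbidden while $x^j$ is the current serious iterate. It remains forbidden afterwards if the step from $x^j$ fails to decrease $f$. Thus the set forbidden at $x^k$ is

$$\bar{\mathcal F}_k=\bigcup_{j\in J_k}R(x^j),\qquad J_k=\{k\}\cup\{j<k\mid f(x^{j+1})\ge f(x^j)\}.$$

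In [9], dominated filter entries are discarded. This changes neither $\bar{\mathcal F}_k$ nor condition (10) below.

### 2.3 Statement of the algorithm

**Algorithm 1** (Karas, Ribeiro, Sagastizábal and Solodov [9])

**Step 0.** *Initialization.* Fix $m_1,m_2\in(0,1)$ and $x^0\in\mathbb R^n$. Let $k=0$ and $\ell=1$, and let $\psi_1$ be the oracle cut of $x^0$.

**Step 1.** *Candidate.* Choose $\mu_\ell>0$ and compute $y^\ell$ and $\delta_\ell$ from (3). Stop if $\delta_\ell=0$.

**Step 2.** *Filter test.* If $y^\ell\notin\bar{\mathcal F}_k$ and at least one of

$$c^+(x^k)>m_2\delta_\ell, \tag{7}$$

$$f(y^\ell)\le f(x^k)+c^+(x^k)-m_1\delta_\ell \tag{8}$$

holds, set $x^{k+1}=y^\ell$ (a serious step) and go to Step 4.

**Step 3.** *Restoration or null step.* If

$$h_k(y^\ell)\le c^+(x^k)-m_1\delta_\ell, \tag{9}$$

make a serious step to any point $x^{k+1}$ such that

$$c^+(x^{k+1})<\alpha_cc^+(x^j)\quad\text{for all } j\in J_k. \tag{10}$$

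If (9) fails, the step is null.

**Step 4.** *Update.* Form $\psi_{\ell+1}$ from cuts of the two kinds above. After a null step, it must majorize both $a_\ell$ and the oracle cut of $y^\ell$. After a serious step, adjust the cuts as in Sect. 2.1 and increase $k$ by one. Increase $\ell$ by one and return to Step 1.

The bundle management of [9] is an instance of Step 4: it adds the new oracle cut, and it inserts $a_\ell$ whenever it deletes cuts. In [9], condition (8) is tested only when (7) fails, which gives the same acceptance rule. There the restored point overwrites $y^\ell$, whereas here $y^\ell$ always denotes the minimizer in (3).

## 3 Convergence analysis

If the algorithm stops, then $x^k$ solves (1), by (6) and Lemma 1. Let $\ell(k)$ denote the iteration that produces $x^{k+1}$, and put $m=\min\{m_1,m_2\}$. The main theorem needs two facts about the acceptance rules.

**Proposition 1** *The serious iterates generated by Algorithm 1 have the following properties.*

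(i) *$x^{j+1}\notin R(x^j)$. If $f(x^{j+1})\ge f(x^j)$, then $x^k\notin R(x^j)$ for all $k>j$.*

(ii) *At every serious step,*

$$m\,\delta_{\ell(k)}\le c^+(x^k)+\big(f(x^k)-f(x^{k+1})\big)^+. \tag{11}$$

*Proof* (i) Both Step 2 and (10) ensure that $x^{k+1}\notin\bar{\mathcal F}_k$. The claim follows from the definition of $J_k$.

(ii) Let $\ell=\ell(k)$. If $y^\ell$ was accepted in Step 2, then (7) or (8) gives (11). Otherwise (9) and (10) hold. Since (9) implies (8), the candidate was rejected because it lies in $R(x^j)$ for some $j\in J_k$. Then $c^+(y^\ell)\ge\alpha_cc^+(x^j)>0$, by (10). So (9) yields $0<c(y^\ell)\le c^+(x^k)-m_1\delta_\ell$, which implies (11). □

The next two results, also from [9], cover well-posedness and the case of finitely many serious steps. We include proofs for completeness; Theorem 2 does not use them.

**Proposition 2** *Whenever restoration is called, every feasible point satisfies* (10). *Hence Algorithm 1 is well defined.*

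*Proof* We must show that $c^+(x^j)>0$ for all $j\in J_k$. If $x^j$ is feasible, then $R(x^j)=\{y\mid f(y)\ge f(x^j)\}$. For $j<k$, Proposition 1(i) then gives $j\notin J_k$.

Suppose that $x^k$ is feasible. Since $\delta_\ell>0$, condition (9) gives $c(y^\ell)<0$ and $f(y^\ell)<f(x^k)$. The first inequality puts $y^\ell$ outside $R(x^j)$ for $j\in J_k\setminus\{k\}$, and the second puts it outside $R(x^k)$. As (9) implies (8), Step 2 would have accepted $y^\ell$. □

The argument for null steps is the classical one; see, e.g., [2].

**Theorem 1** *Suppose that $x^k$ is followed by infinitely many null steps, along which $\mu_\ell$ is nondecreasing and bounded above. Then $x^k$ solves* (1).

*Proof* Consider only these null steps. Expanding the square in (3) and (5) gives

$$a_\ell(y)+\tfrac{\mu_\ell}2\|y-x^k\|^2=c^+(x^k)-\delta_\ell+\tfrac{\mu_\ell}2\|y-y^\ell\|^2 .$$

Take $y=x^k$ and then $y=y^{\ell+1}$. Since $a_\ell\le\psi_{\ell+1}\le h_k$ and $\mu_\ell\le\mu_{\ell+1}$, we obtain

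$$\tfrac{\mu_\ell}2\|x^k-y^\ell\|^2\le\delta_\ell,\qquad \tfrac{\mu_\ell}2\|y^{\ell+1}-y^\ell\|^2\le\delta_\ell-\delta_{\ell+1}.$$

Thus $\delta_\ell$ decreases to some $\delta\ge0$, the points $y^\ell$ are bounded, and $y^{\ell+1}-y^\ell\to0$. Let $L$ bound the norms of the subgradients of $f$ and $c$ at these points. The oracle cut of $y^\ell$ and the failure of (9) give

$$c^+(x^k)-\delta_{\ell+1}\ge\psi_{\ell+1}(y^{\ell+1})>c^+(x^k)-m_1\delta_\ell-L\|y^{\ell+1}-y^\ell\|.$$

Hence $\delta\le m_1\delta$, so $\delta=0$. Now (6) yields (2) at $x^k$, and Lemma 1 applies. □

We come to the main result, which contains [9, Theorem 3].

**Theorem 2** *Assume the Slater condition. Let Algorithm 1, with $0<\mu_\ell\le\bar\mu$ for all $\ell$, generate an infinite bounded sequence $\{x^k\}$. Among the accumulation points of $\{x^k\}$ with the least value of $f$, let $\bar x$ be one with the least value of $c^+$. Then $\bar x$ solves* (1). *In particular, $\liminf_k f(x^k)$ is the optimal value of* (1).

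*Proof* The accumulation points form a nonempty compact set, and $f$ and $c$ are continuous. So $\bar x$ exists and $f(\bar x)=\liminf_kf(x^k)$. Choose an infinite index set $\mathcal K$ along which $x^k\to\bar x$ and $x^{k+1}$ converges, say to $x'$. Since $x'$ is an accumulation point,

$$f(x')\ge f(\bar x),\quad\text{and}\quad c^+(x')\ge c^+(\bar x)\ \text{ if } f(x')=f(\bar x). \tag{12}$$

*Feasibility.* Suppose that $c^+(\bar x)>0$. Then both inequalities defining $R(\bar x)$ hold strictly at $\bar x$. By continuity, $x^k\in R(x^j)$ for all large $j<k$ in $\mathcal K$. Proposition 1(i) therefore forces $f(x^{j+1})<f(x^j)$ for all large $j\in\mathcal K$, so $f(x')\le f(\bar x)$. By (12), we have $f(x')=f(\bar x)$ and $c^+(x')\ge c^+(\bar x)$. Both inequalities defining $R(\bar x)$ thus hold strictly at $x'$ as well. Hence $x^{j+1}\in R(x^j)$ for large $j\in\mathcal K$, contrary to Proposition 1(i).

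*Optimality.* We now have $c^+(\bar x)=0$ and $f(x')\ge f(\bar x)$, so (11) gives $\delta_{\ell(k)}\to0$ along $\mathcal K$. Fix $y$, write (6) for $\ell=\ell(k)$, bound $\mu_\ell$ by $\bar\mu$, and pass to the limit along $\mathcal K$:

$$h_{\bar x}(y)+\tfrac{\bar\mu}2\|y-\bar x\|^2\ge c^+(\bar x).$$

By Lemma 1, $\bar x$ solves (1). □

## References

1. Auslender, A.: Numerical methods for nondifferentiable convex optimization. Math. Program. Study **30**, 102–126 (1987)
2. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
3. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454 (2023). arXiv:2105.07874
4. Fletcher, R., Gould, N.I.M., Leyffer, S., Toint, Ph.L., Wächter, A.: Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. SIAM J. Optim. **13**, 635–659 (2002)
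5. Fletcher, R., Leyffer, S.: A bundle filter method for nonsmooth nonlinear optimization. Numerical Analysis Report NA/195, University of Dundee (1999)
6. Fletcher, R., Leyffer, S.: Nonlinear programming without a penalty function. Math. Program. **91**, 239–269 (2002)
7. Gonzaga, C.C., Karas, E.W., Vanti, M.: A globally convergent filter method for nonlinear programming. SIAM J. Optim. **14**, 646–669 (2003)
8. Karas, E.W., Oening, A.P., Ribeiro, A.A.: Global convergence of slanting filter methods for nonlinear programming. Appl. Math. Comput. **200**, 486–500 (2008)
9. Karas, E., Ribeiro, A., Sagastizábal, C., Solodov, M.: A bundle-filter method for nonsmooth convex constrained optimization. Math. Program. **116**, 297–320 (2009)
10. Kiwiel, K.C.: Methods of Descent for Nondifferentiable Optimization. Lecture Notes in Mathematics, vol. 1133. Springer, Berlin (1985)
11. Ribeiro, A.A., Karas, E.W., Gonzaga, C.C.: Global convergence of filter methods for nonlinear programming. SIAM J. Optim. **19**, 1231–1249 (2008)
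12. Sagastizábal, C., Solodov, M.: An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. SIAM J. Optim. **16**, 146–169 (2005)
13. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
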